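\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Real}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bp}{\mathbf p}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\ind}{\mathbb I}
\newcommand{\tE}{\widetilde E}
\newcommand{\tP}{\widetilde{\Pr}}
\newcommand{\F}{\mathcal F}
\newcommand{\Unif}{\mathrm{Unif}}

\begin{document}

\title[Sharp bounds for the online cross-entropy method]{Sharp convergence bounds for the online cross-entropy method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Szita and L\H{o}rincz \cite{SL} proved that two online variants of the
cross-entropy method converge to a 0/1 vector and, for small stepsizes,
generate the optimum with high probability. For both variants we find the exact
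asymptotic exponent of the worst-case probability of missing the optimum, show
that the worst-case convergence time is exponential in the inverse stepsize,
and characterize the stepsize sequences that always find the optimum.
\end{abstract}

\maketitle

\section{Introduction}

The cross-entropy (CE) method \cite{Rub} optimizes a function by moving a
sampling distribution towards its best samples. Szita and L\H{o}rincz \cite{SL}
introduced two online variants and extended to them the convergence theorem of
Costa, Jones and Kroese \cite{CJK}. The estimates behind that theorem assume that
every update may be as harmful as possible, and they give no rate of convergence.
Here we determine the actual worst case over all objectives on $\{0,1\}^n$.

With stepsize $a\le2^{-n}$, the worst-case probability of missing the optimum is
\[
 \exp\Bigl(-(1+o(1))\frac{2^{-n}}{\kappa\,a\sqrt n}\Bigr)
\]
for an explicit constant $\kappa\le1/\sqrt{2\pi}$. The earlier bound has $n$ in
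place of $\kappa\sqrt n$. The expected convergence time is at most
$e^{O(1/a)}$, and there is a fixed objective on which it is $e^{\Omega(1/a)}$.
Finally, varying stepsizes $a_k$ find the optimum of every objective almost surely
if and only if $\sum_k\prod_{j\le k}(1-a_j)^n=\infty$. The exponential lower
bound and this criterion also hold for the batch method. To our knowledge, the
lower bound and the necessity of the criterion are new there as well.

\section{The algorithms}

\subsection{The task and the batch method}

The task is to maximize a function $f:D\to\Real$, where $D=\{0,1\}^n$. Let $P_\bp$
be the product of Bernoulli distributions with parameter vector $\bp$, and let
$E_\bp$ be its expectation. We write $|\bx|=\sum_ix_i$ and $|\bp|=\sum_ip_i$. The
initial vector $\bp_0$ always lies in $(0,1)^n$. The population size $N$ and the
selection ratio $\rho\in(0,1)$ are fixed throughout, and we assume that
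$N_e:=\lceil\rho N\rceil\le N-1$.

In one generation, the batch method draws $N$ samples from $P_\bp$ and selects the
$N_e$ best, breaking ties at random. It then replaces $\bp$ by
$(1-\alpha)\bp+\alpha\bp'$, where $\bp'$ is the average of the selected samples.
This algorithm is also known as population-based incremental learning (PBIL).

\subsection{Online CE with a sliding window}

Both online variants of \cite{SL} have the form shown in Figure~\ref{fig}. The
stepsize $a\in(0,1)$ is a fixed multiple of the smoothing factor: it is
$\alpha/N_e$ in the first variant and $\alpha/(\rho N)$ in the second.

\begin{figure}[ht]
\begin{tabular}{l}
\hline
for $t=0,1,2,\dots$\\
\qquad draw $\bx^{(t)}$ from $P_{\bp_t}$\\
\qquad $\xi_t:=\ind\{f(\bx^{(t)})\ge\gamma_t\}$ \qquad \% the sample is elite if $\xi_t=1$\\
\qquad $\bp_{t+1}:=\bp_t+a\,\xi_t\,(\bx^{(t)}-\bp_t)$\\
\qquad compute the next threshold $\gamma_{t+1}$\\
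\hline
\end{tabular}
\caption{The common form of the online CE methods.}\label{fig}
\end{figure}

A step with $\xi_t=1$ is called an \emph{update}. Let $\F_t$ be the $\sigma$-algebra
generated by $\bx^{(0)},\dots,\bx^{(t-1)}$. Both $\bp_t$ and the acceptance set
$A_t=\{\bx:f(\bx)\ge\gamma_t\}$ are $\F_t$-measurable.

The \emph{window variant} makes no update for $t<N$. Afterwards, a sample is elite
if fewer than $N_e$ of its $N-1$ predecessors are strictly better. Thus $\gamma_t$
is the $N_e$th largest of the preceding $N-1$ values. If these values are
independent with distribution function $F$, then a value $v$ is elite with
probability $h(F(v))$, where
\[
 h(u):=\Pr\bigl(\mathrm{Bin}(N-1,u)\ge N-N_e\bigr).
\]

\subsection{Memoryless online CE}

The \emph{memoryless variant} sets $\gamma_{t+1}=\gamma_t+\Delta(\xi_t-\rho)$. As
in the convergence proof of \cite{SL}, $\Delta>0$ is constant. Replacing $f$ by
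$(f-\gamma_0)/\Delta$, we assume that $\gamma_0=0$ and $\Delta=1$. The threshold
rises when it is at most $\min f$ and falls when it exceeds $\max f$. It therefore
stays in an interval of length
\[
 R:=1+\operatorname{diam}\bigl(f(D)\cup\{0\}\bigr).
\]

\section{Convergence analysis}

We first recall what is known. We then treat, in this order, the probability of
generating the optimum, the convergence time, and varying stepsizes. The letters
$c,C$ denote positive constants that may change from line to line.

\subsection{Earlier results}

For a sequence $a_1,a_2,\ldots\in(0,1)$ put $\Pi_k=\prod_{j=1}^k(1-a_j)$.

\begin{thm}[\cite{CJK} for the batch method, \cite{SL} for the online methods]\label{thm:old}
For a constant smoothing factor $\alpha$, the vector $\bp_t$ converges almost surely
to an element of $D$, and the probability of generating an optimum tends to $1$ as
$\alpha\to0$.
\end{thm}

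The proof in \cite{SL} uses that the probability of sampling the optimum loses at
most a factor $(1-a)^n$ per step. For the uniform start and $an\to0$, this bounds
the failure probability by
\begin{equation}\label{eq:old}
 \exp\Bigl(-(1+o(1))\frac{2^{-n}}{an}\Bigr).
\end{equation}
For the batch method with smoothing factors $a_k$, Costa et al.\ \cite{CJK} showed
that $\sum\Pi_k^n=\infty$ is sufficient for generating a unique optimum almost
surely, and that $\sum\Pi_k=\infty$ is necessary. Wu and Kolonko \cite{WK} studied
a more general sampling model and proved that, with constant smoothing, the samples
become identical after a finite time. Doerr and Zheng \cite{DZ} showed that a bit
on which $f$ does not depend freezes after $\Theta(N_e/\alpha^2)$ generations.
Rastegar \cite{Ras} bounded the probability of convergence to the optimum for
monotone objectives under binary tournament selection. The small-stepsize analyses
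of PBIL in \cite{GLL,RH} identify the local optima of injective objectives as stable
states.

\subsection{The probability of missing the optimum}

Let $Q(n,a)$ be the supremum, over all $f:D\to\Real$, of the probability that no
maximizer is ever generated from $\bp_0=(1/2,\dots,1/2)$. Let $\psi$ and $\Phi$ be
the standard normal density and distribution function. Let $G$ be the $N_e$th
largest of $N-1$ independent standard normal variables, and put
\[
 \kappa=\begin{cases}
 E\,\psi(\min(G,0))&\text{for the window variant,}\\
 \psi(0)=1/\sqrt{2\pi}&\text{for the memoryless variant.}
 \end{cases}
\]

\begin{thm}\label{thm:miss}
For either online variant, as $n\to\infty$,
\[
 Q(n,a)=\exp\Bigl(-(1+o(1))\frac{2^{-n}}{\kappa\,a\sqrt n}\Bigr),
\]
uniformly in $0<a\le2^{-n}$.
\end{thm}

The exponent exceeds the one in \eqref{eq:old} by the factor
$\sqrt n/\kappa\ge\sqrt{2\pi n}$. The range of $a$ contains the whole transition
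from $Q\to1$ to $Q\to0$, which takes place at stepsizes of order $2^{-n}/\sqrt n$.

\begin{proof}
Constants in this proof depend only on $N$ and $\rho$, and $n$ is large. Put
\[
 \lambda=\frac{2^{-n}}{a\sqrt n}\ge n^{-1/2},\qquad H=\lceil n^{-1/4}/a\rceil .
\]
After flipping coordinates, we may assume that $\one=(1,\dots,1)$ is a maximizer.
Let $\phi_t=P_{\bp_t}(\one)$. Let $\tP$ be the law of the run in which each
sample is drawn from $P_{\bp_t}$ conditioned to differ from $\one$. Comparing the
probabilities of finite sample sequences and passing to the limit gives
\begin{equation}\label{eq:never}
 \Pr(\one\text{ is never generated})=\tE\prod_{t\ge0}(1-\phi_t).
\end{equation}
From now on we work under $\tP$.

\emph{Step 1: the first $H$ samples.} Let $U$ be the uniform law on $D$, and define
\[
 \by_t=2\bp_t-\one,\quad X(\bx)=\frac{n-2|\bx|}{\sqrt n},\quad
 S_t=E_{\bp_t}X,\quad g_t=E_U[X;A_t].
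\]
Then $S_t=-n^{-1/2}\sum_iy_{t,i}$ and $|g_t|\le1$. For $t\le H$ we have
$|y_{t,i}|\le aH\le2n^{-1/4}$, so $\phi_t\le(2/3)^n$. The conditioning therefore
changes the law of a sample by an exponentially small amount, which is absorbed in
the error terms below.

We have $\by_{t+1}-\by_t=2a\xi_t(\bx^{(t)}-\bp_t)$. Under $P_\bp$, the inner product
of $2(\bx-\bp)$ with a unit vector has second moment at most $1$. By the
Cauchy--Schwarz inequality, the conditional mean of $\by_{t+1}-\by_t$ has Euclidean
norm at most $2a$. By the maximal form of Azuma's inequality, the martingale parts
of all the $y_{t,i}$ stay within $n^{-2}$ of zero up to time $H$, except on an event
of probability at most
\[
 \varepsilon:=Cn\exp\bigl(-c/(an^4)\bigr).
\]
Outside this event, $\|\by_t\|_2=O(n^{-1/4})$ for $t\le H$, and hence
\begin{equation}\label{eq:chi}
 E_U\Bigl(\frac{dP_{\bp_t}}{dU}-1\Bigr)^2=\prod_i(1+y_{t,i}^2)-1=O(n^{-1/2}).
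\end{equation}
By \eqref{eq:chi} and Cauchy--Schwarz, the increment
$S_{t+1}-S_t=a\xi_t(X(\bx^{(t)})-S_t)$ has conditional mean $a(g_t+O(n^{-1/4}))$.
Also, $\log(2^n\phi_t)=-\sqrt nS_t+O(\|\by_t\|_2^2)$. Thus, for $t\le H$,
\begin{equation}\label{eq:phi}
 \log(2^n\phi_t)=-a\sqrt n\Bigl(\sum_{s<t}g_s+O(tn^{-1/4})\Bigr)+O(n^{-1/2}).
\end{equation}

In the window variant, $g_s$ is a function of the preceding $N-1$ samples when
$s\ge N$. Let $\bar g$ be its mean when these samples are independent and uniform.
In $N$ steps $\by$ moves by $O(a\sqrt n)$. So, by \eqref{eq:chi},
\[
 \tE[g_s\mid\F_{s-N+1}]=\bar g+O(n^{-1/4})
 \quad\text{whenever }\|\by_{s-N+1}\|_2=O(n^{-1/4}).
\]
The variables $a(g_s-\tE[g_s\mid\F_{s-N+1}])$ are martingale differences along each
residue class modulo $N-1$. Apply Azuma's inequality to each class, again with
deviation $n^{-2}$. After adjusting the constants in $\varepsilon$, we may replace
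$\sum_{s<t}g_s$ by $t\bar g$ in \eqref{eq:phi}.

\emph{Step 2: the upper bound.} Let $I(u)=\psi(\Phi^{-1}(u))$. This is the largest
integral of a standard normal variable over an event of probability $u$. It is
symmetric about $1/2$ and increasing on $[0,1/2]$. By the central limit theorem and
$E_UX^2=1$, the variable $X$ can be coupled with a standard normal variable at
$L^1$ distance $o(1)$. Therefore, uniformly in $A\subseteq D$,
\[
 E_U[X;A]\le I(U(A))+o(1).
\]
For the memoryless variant this gives $g_t\le\kappa+o(1)$. For the window variant,
let $F(\bx)=U(\{\bx':f(\bx')\le f(\bx)\})$. Then $U(F>u)\ge1-u$, and $h$ is the
distribution function of $\Phi(G)$. Hence
\begin{align*}
 \bar g=E_U[X\,h(F)]&=\int_0^1E_U[X;F>u]\,h'(u)\,du\\
 &\le\int_0^1I(\min(u,1/2))\,h'(u)\,du+o(1)=\kappa+o(1).
\end{align*}
Since $a\sqrt n\to0$ and $a\sqrt nH\to\infty$, summing the geometric series in
\eqref{eq:phi} gives $\sum_{t<H}\phi_t\ge(1-o(1))\lambda/\kappa$ for both variants.
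All estimates are uniform in $f$, so \eqref{eq:never} yields
\[
 Q(n,a)\le e^{-(1-o(1))\lambda/\kappa}+\varepsilon .
\]
As $1/(an^4)=2^nn^{-7/2}\lambda$ and $\lambda\ge n^{-1/2}$, we have
$\varepsilon e^{\lambda/\kappa}=o(\lambda)$. This proves the upper bound.

\emph{Step 3: a worst-case objective.} Let $k=\lfloor n/2\rfloor$,
$A=\{\bx:|\bx|\le k\}$ and $q_t=P_{\bp_t}(D\setminus A)$. For $\bx\ne\one$, put
\[
 f(\bx)=\begin{cases}
 -\max(|\bx|,k)&\text{for the window variant,}\\
 H\,(2\cdot\ind_A(\bx)-1)&\text{for the memoryless variant,}
 \end{cases}
\]
and make $\one$ the unique maximizer. Write $A_t'=A_t\setminus\{\one\}$.

In the memoryless variant, $|\gamma_t|<H$ for $t<H$, so $A_t'=A$ and
$g_t=\kappa+o(1)$. In the window variant, $A_t'=\{X\ge\min(G_t,0)\}$ for $t\ge N$,
where $G_t$ is the $N_e$th largest of the preceding $N-1$ values of $X$. Since
$E_U[X;X\ge z]\to\psi(z)$ uniformly in $z$, the central limit theorem gives
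$\bar g=\kappa+o(1)$. By \eqref{eq:chi} and \eqref{eq:phi}, with probability at
least $1-\varepsilon$ we have
\begin{equation}\label{eq:phase}
 \sum_{t<H}\phi_t=(1+o(1))\frac\lambda\kappa,\qquad
 \phi_H\le2^{-n}e^{-cn^{1/4}},\qquad q_H=\frac12+o(1).
\end{equation}

\emph{Step 4: the samples after time $H$.} We show that
$\sum_{t\ge H}\phi_t=o(\lambda)$ with probability $1-O(1/n)$.

Let $w:D\to\Real$ be increasing. The function $\bx\mapsto E_{\bp+a(\bx-\bp)}w$ is
increasing, and by multilinearity its $P_\bp$-mean is $E_\bp w$. The set $A_t'$ is
decreasing. Harris' inequality \cite{Har} says that an increasing and a decreasing
function have nonpositive covariance under a product measure. Therefore
\begin{equation}\label{eq:super}
 \tE[E_{\bp_{t+1}}w-E_{\bp_t}w\mid\F_t]
 =\frac{\operatorname{Cov}_{\bp_t}\bigl(\ind_{A_t'}(\bx),\,E_{\bp_t+a(\bx-\bp_t)}w\bigr)}{1-\phi_t}\le0 .
\end{equation}
In particular $\phi_t$, $q_t$ and $|\bp_t|$ are nonnegative supermartingales. (For
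single coordinates of PBIL, this kind of monotonicity is used in \cite{Ras}.)

The conditional means of $|\bx|$ on $A$ and off $A$ differ by at least $1$. So, when
$A_t'=A$, formula \eqref{eq:super} shows that $|\bp_t|$ decreases in mean by at
least $aq_t(1-q_t)$. Each point probability loses at most a factor $(1-a)^n$ per
step. Thus $q_t$ and $1-q_t$ lose at most a factor $2$ in a bounded number of steps.

Suppose that $t\ge H$ and $q_t\le3/5$. In the window variant, the next $N-1$ samples
lie in $A$ with probability at least $5^{-N}$, and then $A'_{t+N-1}=A$. In the
memoryless variant, the threshold stays in $(-H-\rho,H+1-\rho]$. Within a bounded
number of steps it visits $(-H,H]$, and at that time $A'_s=A$. In both cases there
is a constant $B$ such that
\[
 \tE\bigl[\,|\bp_t|-|\bp_{t+B}|\bigm|\F_t\bigr]\ge c\,a\,q_t\,\ind\{q_t\le3/5\}
 \qquad(t\ge H).
\]
The expectations of the left-hand sides sum to at most $Bn$. By Markov's inequality,
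with probability $1-O(1/n)$,
\begin{equation}\label{eq:sumq}
 \sum_{t\ge H}q_t\,\ind\{q_t\le3/5\}\le n^2/a .
\end{equation}

Next we remove the indicator. The increments of $q_t$ are at most $an$ in absolute
value. By Azuma's inequality, given \eqref{eq:phase}, $q_t$ stays below $3/5$ during
the next $\lceil a^{-3/2}\rceil$ steps, except with probability
$\exp(-ca^{-1/2}n^{-2})$. If also \eqref{eq:sumq} holds, then $q_t\le n^2\sqrt a$ at
one of these steps. From the first time $t\ge H$ with $q_t\le n^2\sqrt a$, the
supermartingale $q_t$ ever exceeds $3/5$ with probability $O(n^2\sqrt a)$, by the
maximal inequality. The same inequality gives $\sup_{t\ge H}\phi_t\le n\phi_H$,
except with probability $1/n$. Altogether, with probability $1-O(1/n)$, we have
\eqref{eq:phase} and
\begin{equation}\label{eq:tail}
 \sup_{t\ge H}q_t\le\frac35,\qquad \sum_{t\ge H}q_t\le\frac{n^2}a,\qquad
 \sup_{t\ge H}\phi_t\le2^{-n}e^{-cn^{1/4}} .
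\end{equation}

On this event, fix $t\ge H$ and put $b_j=P_{\bp_t}(|\bx|=j)/\binom nj$. Up to a common
factor, these are the elementary symmetric means of the odds $p_{t,i}/(1-p_{t,i})$.
Newton's inequalities \cite{HLP} state that such a sequence is log-concave. Since
$q_t\le3/5$, some $j\le k$ has $b_j\ge\frac25\,2^{-n}\ge b_n$. Moreover,
$(n-k-1)/(n-j)\ge1/3$. Log-concavity at the points $j<k+1<n$ now gives
\[
 \phi_t=b_n\le b_{k+1}\Bigl(\frac{b_n}{b_j}\Bigr)^{1/3}
 \le\frac{q_t}{\binom n{k+1}}\Bigl(\frac{b_n}{b_j}\Bigr)^{1/3}
 \le2^{-n}e^{-cn^{1/4}}q_t .
\]
By \eqref{eq:tail}, $\sum_{t\ge H}\phi_t=o(\lambda)$. On the same event
$\sup_t\phi_t=o(1)$, so \eqref{eq:never} and \eqref{eq:phase} give
\[
 Q(n,a)\ge(1-O(1/n))\,e^{-(1+o(1))\lambda/\kappa}.
\]
Since $1/n=o(\lambda)$, the proof is complete.
\end{proof}

\subsection{The convergence time}

Let $T$ be the least $t$ such that $\bx^{(t)}=\bx^{(t+1)}=\cdots$. Put
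$(\beta,r)=(\rho/N,N)$ for the window variant and $(\beta,r)=(\rho,R/\rho)$ for the
memoryless variant.

\begin{thm}\label{thm:time}
Consider either online variant.
\begin{enumerate}
\item[(i)] For every $f$, $\bp_0$ and $a$, the time $T$ is almost surely finite,
$\bp_t\to\bx^{(T)}$, and
\[
 E\,T\le12M^2e^M(M+\log 2n),\qquad\text{where } M=1+r+\frac1{\beta a}.
\]
\item[(ii)] In the window variant, assume that $N_e\le N-2$. There are $n$, an
objective $f:\{0,1\}^n\to\Real$ and $c>0$ with the following property. For
$\bp_0=(1/2,\dots,1/2)$ and all sufficiently small $a$, with probability at least
$1-e^{-c/a}$,
\[
 T\ge e^{c/a}\qquad\text{and}\qquad \bp_t\in[c,1-c]^n\ \text{ for all }t\le e^{c/a}.
\]
\end{enumerate}
\end{thm}

Thus $E\,T=e^{O(1/a)}$ for every fixed objective, and this order of the exponent is
attained. In particular, the polynomial bound of \cite{DZ} for neutral bits has no
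analogue for general objectives. We begin with the frequency of updates.

\begin{lem}\label{lem:upd}
Suppose that each sample is drawn from a law that depends only on the current $\bp_t$.
Let $s$ be a finite stopping time, and let $K_j$ be the number of updates at times
$s,\dots,s+j-1$. Then
\[
 E[(1-a)^{K_j}\mid\F_s]\le\min\bigl(1,e^{-\beta a(j-r)}\bigr).
\]
The conditional mean waiting time for the next update is bounded by a constant
depending only on $N,\rho,R$. The latter bound also holds for varying stepsizes.
\end{lem}

\begin{proof}
In the window variant, consider $N$ consecutive steps starting at a positive time.
Until the first update, their samples can be taken from a list of $N$ independent
draws from the current law. By exchangeability, with probability at least
$N_e/N\ge\rho$, fewer than $N_e$ of these draws are strictly better than the last one.
So the $N$ steps contain an update with conditional probability at least $\rho$. The
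first $j$ steps contain at least $(j-N)/N$ disjoint groups of this kind, and both
claims follow. In the memoryless variant,
$K_j=\rho j+\gamma_{s+j}-\gamma_s\ge\rho j-R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}(i)]
As in \cite{CJK,DZ}, we consider repeated attempts of one coordinate to run to the
boundary. Fix $i$ and divide time into trials. A trial starting at time $s$ has as its
target a value $b\in\{0,1\}$ nearest to $p_{s,i}$. It ends with the first sample whose
$i$th coordinate is not $b$. Let $d\in\{1,2,\dots,\infty\}$ be its length.

Let $E'$ denote expectation, given $\F_s$, for the run in which the $i$th coordinate of
every sample from time $s$ on is set to $b$. In that run,
$u_j:=|p_{s+j,i}-b|\le\frac12(1-a)^{K_j}$. Lemma~\ref{lem:upd} gives
\[
 \sum_{j\ge0}E'u_j\le\frac M2,\qquad E'u_j\le\frac12e^{1-(j+1)/M}.
\]
Using $1-u\ge e^{-2u}$ on $[0,1/2]$ and Jensen's inequality, we obtain
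\[
 \Pr(d=\infty\mid\F_s)=E'\prod_j(1-u_j)\ge e^{-M},\qquad
 \Pr(d=j+1\mid\F_s)\le E'u_j .
\]
Put $\theta=e^{-M}/(12M^2)\le1/(2M)$. Since $e^{\theta d}-1\le\theta de^{\theta d}$ and
$\sum_{l\ge1}le^{-l/(2M)}\le4M^2$,
\[
 E[e^{\theta d};d<\infty\mid\F_s]\le1-e^{-M}+2e\theta M^2\le1-\tfrac12e^{-M}.
\]
Almost surely some trial is infinite. Its starting time $T_i$ satisfies
\[
 Ee^{\theta T_i}\le\sum_{l\ge0}\bigl(1-\tfrac12e^{-M}\bigr)^l=2e^M .
\]
As $T\le\max_iT_i$, we get $Ee^{\theta T}\le2ne^M$, and Jensen's inequality gives the
bound on $E\,T$. By Lemma~\ref{lem:upd} there are infinitely many updates, so
$\bp_t\to\bx^{(T)}$.
\end{proof}

For the lower bound we find two distributions of function values, each of which is
favoured by selection when it is rare. In population genetics this situation is known
as a protected polymorphism.

Let $V\subset\Real$ be a finite set of values, with least element $v_-$ and greatest
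element $v_+$. A \emph{state} $z$ is a list of $N-1$ values from $V$ in the window
variant, and a threshold in $[v_--1,v_++1]$ in the memoryless variant. Start the
threshold rule in state $z$, feed it independent values with law $\nu$ on $V$, and define
\[
 W_{\nu,z}(v)=\frac1B\sum_{t=0}^{B-1}\Pr(\gamma_t\le v).
\]
This is the acceptance probability of the value $v$, averaged over a block of $B$ steps.
We write $\langle\mu,W\rangle=\int W\,d\mu$.

\begin{lem}\label{lem:two}
Under the assumption of Theorem \ref{thm:time}(ii), there are $V\ni0$, $B$, $c_0>0$ and
laws $\mu_0,\mu_1$ on $V$ such that, for all states $z$,
\[
 \langle\mu_1-\mu_0,W_{\mu_0,z}\rangle\ge c_0,\qquad
 \langle\mu_1-\mu_0,W_{\mu_1,z}\rangle\le-c_0 .
\]
Moreover, for $m\in[0,1]$ the mixture $\mu_m=(1-m)\mu_0+m\mu_1$ satisfies
$W_{\mu_m,z}(v_+)-W_{\mu_m,z}(v_-)\ge1/2$.
\end{lem}

\begin{proof}
We choose $\mu_0,\mu_1$ first. The set $V$ consists of their supports together with two
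points $v_\pm$ at distance $1$ beyond the extreme support points. Under any $\mu_m$, the
threshold enters $(v_-,v_+]$ in a bounded number of steps and stays there. So the last
claim holds for all large $B$.

\emph{Window variant.} Let $d=N-N_e\ge2$, so that $h(u)=h_0u^d(1+O(u))$ with $h_0>0$.
Since $(d/(d+1))^d>1/e>1/(d+1)$, we can choose $\theta\in(0,1)$ such that both $1-\theta$
and $\theta^d$ exceed $1/(d+1)$. Consider first the continuous laws
\begin{align*}
 \mu_0&=\delta\,\Unif[1,2]+(1-\delta)\,\Unif[3,4],\\
 \mu_1&=\delta\theta\,\Unif[0,1]+\delta(1-\theta)\,\Unif[2,3]+(1-\delta)\,\Unif[3,4],
\end{align*}
with distribution functions $F_0,F_1$. Then
\begin{align*}
 \langle\mu_1-\mu_0,h\circ F_0\rangle&=\delta(1-\theta)h(\delta)-\int_0^\delta h
   =h_0\delta^{d+1}\Bigl(1-\theta-\frac1{d+1}+O(\delta)\Bigr),\\
 \langle\mu_0-\mu_1,h\circ F_1\rangle&=\delta h(\theta\delta)-\int_0^\delta h
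   =h_0\delta^{d+1}\Bigl(\theta^d-\frac1{d+1}+O(\delta)\Bigr).
\end{align*}
Both are positive for small $\delta$. By continuity, they remain positive when all values
are rounded down to a sufficiently fine grid containing $0$. For the rounded laws we have
$W_{\mu_j,z}=h\circ F_j+O(N/B)$, so it suffices to take $B$ large.

\emph{Memoryless variant.} For a large $L\ge2$, put $\theta=\rho+1/(2L+2)<1$. Let $\mu_0$
be the point mass at $0$. Let $\mu_1$ give mass $\theta$ to $1$ and mass $1-\theta$ to
$-L$. Since $\sum_{t<B}\xi_t=\rho B+\gamma_B-\gamma_0$, every law $\nu$ on $V$ satisfies
\begin{equation}\label{eq:rho}
 \langle\nu,W_{\nu,z}\rangle=\rho+O(1/B).
\end{equation}
Here and below, $O(1/B)$ may depend on $L$ and $\rho$ but is uniform in $z$. Under $\mu_0$
the threshold enters $(-\rho,1-\rho]$ in bounded time and stays there. Hence
$\langle\mu_1,W_{\mu_0,z}\rangle=\theta+O(1/B)$, which with \eqref{eq:rho} gives the first
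inequality.

Under $\mu_1$ the threshold enters $(-L-\rho,2-\rho]$ in bounded time and stays there. Put
$\sigma=\min(\rho,1-\rho)^2$ and
\[
 \Psi(\gamma)=\frac4L(\gamma+L)^2-\max(\gamma+1,0)^2 .
\]
We claim that on this interval the mean increment of $\Psi(\gamma_t)$ is at most
$8/L-\sigma\ind\{\gamma_t>0\}$. There are three cases.
\begin{itemize}
\item If $\gamma\le-L$, the threshold rises by $1-\rho$. The first term grows by at most
$4/L$, and the subtracted term remains zero.
\item If $-L<\gamma\le1$, the increment of $\gamma$ has mean $1/(2L+2)$, and its square
lies in $[\sigma,1]$. The first term grows in mean by at most $8/L$. The subtracted term is
convex and nondecreasing, so its mean does not fall. For $\gamma>0$ its mean grows by at
least $\sigma$.
\item If $\gamma>1$, the threshold falls by $\rho$. The first term falls by at least
$8\rho$, and the subtracted term falls by at most $6\rho$.
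\end{itemize}
Summing over the block gives $W_{\mu_1,z}(0)\ge1-8/(L\sigma)-O(1/B)$. Choose $L$ so that
$1-8/(L\sigma)>\rho$. The second inequality then follows from \eqref{eq:rho} for large $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}(ii)]
\emph{Step 1: the trapping region.} Fix the objects of Lemma~\ref{lem:two}. By coupling,
$W_{\nu,z}(v)$ is $B$-Lipschitz in $\nu$ for the total variation distance. We can therefore
fix $\eta\in(0,1/2)$ with the following property. If $\nu$ is within $2\eta$ of $\mu_m$ and
$W=W_{\nu,z}$, then $J:=W(v_+)-W(v_-)\in[1/4,1]$ and
\begin{equation}\label{eq:eta}
 (1-\eta)\langle\mu_1-\mu_0,W\rangle\
 \begin{cases}\ge3\eta&\text{if }m\le\eta,\\ \le-3\eta&\text{if }m\ge1-\eta.\end{cases}
\end{equation}
Let $\ell_i=\log(p_i/(1-p_i))$, let $\bar\ell$ be the average of the $\ell_i$, and put
$m=|\bp|/n$ and $\Lambda=2+\log((1-\eta)/\eta)$. Let $\mathcal K$ be the set of $\bp$ at
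which all the functions
\begin{equation}\label{eq:Y}
 \ell_i-\ell_j-1\quad(i\ne j),\qquad \bar\ell-\Lambda,\qquad-\bar\ell-\Lambda
\end{equation}
are at most $1$. They are all negative at $\bp_0$. On $\mathcal K$ we have
$|\ell_i|\le\Lambda+3$, so $\mathcal K\subseteq[\epsilon,1-\epsilon]^n$ for some
$\epsilon>0$ independent of $n$. Also, on $\mathcal K$, $\bar\ell\ge\Lambda$ implies
$m\ge1-\eta$, and $\bar\ell\le-\Lambda$ implies $m\le\eta$.

\emph{Step 2: a noisy objective.} Define a random value $\hat f(\bx,\omega)$ as follows.
Choose a uniformly random ordered pair $(i_1,i_2)$ of distinct coordinates. With probability
$1-\eta$, return a value with law $\mu_{x_{i_1}}$. With probability $\eta$, return $v_+$ if
$x_{i_1}=x_{i_2}$ and $v_-$ otherwise. The seed $\omega$ consists of the pair, the coin, and
one value from each of $\mu_0,\mu_1$. It takes at most $2n^2|V|^2$ values, and for a fixed
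seed $\hat f$ reads at most two coordinates. Under $P_\bp$, the law of $\hat f$ is within
$\eta$ of $\mu_m$.

For a fixed function $W$, let
$\hat d_i=E[W(\hat f)\mid x_i=1]-E[W(\hat f)\mid x_i=0]$, where $\bx\sim P_\bp$. Then
\[
 \hat d_i=\frac{1-\eta}n\langle\mu_1-\mu_0,W\rangle
   +\frac{2\eta J}{n(n-1)}\sum_{j\ne i}(2p_j-1),
\]
and consequently
\begin{equation}\label{eq:d}
\begin{aligned}
 \hat d_i-\hat d_j&=-\frac{4\eta J\,(p_i-p_j)}{n(n-1)},\\
 \sum_i\hat d_i&=(1-\eta)\langle\mu_1-\mu_0,W\rangle+2\eta J(2m-1).
\end{aligned}
\end{equation}
The first identity will keep the coordinates together. The second will keep their average
away from $0$ and $1$.

\emph{Step 3: removing the noise.} Let $n=k^2$ and divide the coordinates into $k$ groups of
size $k$. Let $\pi(\bx)\in\{0,1\}^k$ list the parities of the groups. By rounding
probabilities, choose a map $\omega(\cdot)$ from $\{0,1\}^k$ to seeds that sends the uniform
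law to within $2n^2|V|^22^{-k}$ of the law of the seed. Our objective is
\[
 f(\bx)=\hat f\bigl(\bx,\omega(\pi(\bx))\bigr).
\]
Let $\bp\in\mathcal K$. Given the values of any three coordinates, the parities are
independent, and each has bias at most $(1-2\epsilon)^{k-3}$. So every $u\in\{0,1\}^k$ has
conditional probability $2^{-k}(1+O(e^{-ck}))$. For each $u$, apply this to coordinate $i$
and the two coordinates named by $\omega(u)$, and then sum over $u$. It follows that the
conditional laws of $f$ and $\hat f$ given $x_i$ are within $O(e^{-ck})=o(n^{-2})$ of each
other, uniformly on $\mathcal K$.

In particular, for large $n$ the law $\nu_\bp$ of $f$ under $P_\bp$ is within $2\eta$ of
$\mu_m$. Take $W=W_{\nu_\bp,z}$ and put
\[
 d_i(\bp,z)=E_\bp[W(f)\mid x_i=1]-E_\bp[W(f)\mid x_i=0]=\hat d_i+o(n^{-2}).
\]
On $\mathcal K$, the inequality $\ell_i-\ell_j\ge1$ implies $p_i-p_j\ge\epsilon(1-\epsilon)$.
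By \eqref{eq:eta} and \eqref{eq:d}, we can now fix a large $n$ and $c_1>0$ such that, for all
$\bp\in\mathcal K$ and all states $z$,
\begin{equation}\label{eq:inward}
\begin{aligned}
 d_i-d_j&\le-c_1&&\text{if }\ell_i-\ell_j\ge1,\\
 \pm\frac1n\sum_id_i&\le-c_1&&\text{if }\pm\bar\ell\ge\Lambda .
\end{aligned}
\end{equation}
From now on constants may depend on $n$, but not on $a$.

\emph{Step 4: the exit time.} Suppose that at a time $t\ge N$ the state is $z$ and
$\bp_t=\bp\in\mathcal K$. During the next $B$ steps the parameter moves by $O(a)$. The samples
can therefore be coupled with independent draws from $P_\bp$, with failure probability $O(a)$.
In each of these steps $\ell_i$ changes by
\[
 \frac{a\,\xi\,(x_i-p_i)}{p_i(1-p_i)}+O(a^2).
\]
For independent draws, each sample is independent of the threshold it meets. Hence the mean
change of $\ell_i$ over the block is
\[
 \frac{aB\,E_\bp[W_{\nu_\bp,z}(f)(x_i-p_i)]}{p_i(1-p_i)}+O(a^2)=aB\,d_i(\bp,z)+O(a^2).
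\]

Let $Y_j$ be the value at $\bp_{N+jB}$ of one of the functions \eqref{eq:Y}, and let $\tau$ be
the first $j$ with $\bp_{N+jB}\notin\mathcal K$. For small $a$ we have $Y_0<0$. For $j<\tau$ we
have $|Y_{j+1}-Y_j|\le Ca$. If in addition $Y_j\ge0$, then by \eqref{eq:inward} this increment
has conditional mean at most $-ca$.

We finish with the exponential drift argument of Hajek \cite{Haj}. Choose $\theta>0$ with
$\theta C\le1$ and $\theta C^2\le c$. For $j<\tau$, the variable $e^{\theta Y_j/a}$ does not
increase in mean if $Y_j\ge0$, and its next value is at most $e$ if $Y_j<0$. Therefore
$Ee^{\theta Y_{j\wedge\tau}/a}\le1+ej$. At time $\tau$ one of the functions \eqref{eq:Y} exceeds
$1$, so
\[
 \Pr(\tau\le j)\le(n^2+2)(1+ej)e^{-\theta/a}.
\]
Put $t_0=\lceil e^{\theta/(2a)}\rceil$. Except with probability $O(e^{-\theta/(2a)})$, we have
$\bp_t\in[\epsilon/2,1-\epsilon/2]^n$ for all $t\le2t_0$. The probability that this holds and
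that $\bx^{(t_0)}=\dots=\bx^{(2t_0)}$ is at most $(1-\epsilon/2)^{t_0}$. Both claims follow for a
sufficiently small $c$.
\end{proof}

\subsection{Varying stepsizes}

Now let the $k$th update use the stepsize $a_k$, where $(a_k)$ is a deterministic positive
sequence with $\sup_ka_k<1$. No monotonicity is assumed.

\begin{thm}\label{thm:vary}
Fix $n$ and $\bp_0\in(0,1)^n$. Either online variant generates an optimum almost surely for
every $f:D\to\Real$ if and only if $\sum_k\Pi_k^n=\infty$.
\end{thm}

For example, the stepsizes $a_k=b/(k+b)$ have this property exactly when $b\le1/n$. The two
conditions of \cite{CJK} leave the range $1/n<b\le1$ undecided.

\begin{proof}
Sufficiency follows as in \cite{CJK}. By Lemma~\ref{lem:upd} there are infinitely many updates.
After $k$ of them, an optimum $\bx^*$ has probability at least $P_{\bp_0}(\bx^*)\Pi_k^n$. The
conditional Borel--Cantelli lemma shows that $\bx^*$ is generated almost surely.

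Conversely, suppose that $\sum\Pi_k^n<\infty$. Let $f(\zero)=0$, $f(\one)=1$, and $f=-1$
elsewhere. The run up to the first appearance of $\one$ does not depend on $f(\one)$. We may
therefore reset $f(\one)=-1$ and show that, with positive probability, $\one$ never appears.

There is a constant $B$ such that a nonzero sample can be elite only if one of the preceding $B$
samples is nonzero. In the window variant we take $B=N-1$. In the memoryless variant the threshold
always exceeds $-1-\rho$, and after $B=\lceil1/(1-\rho)\rceil$ consecutive zero samples it exceeds
$-1$.

Let $k(t)$ be the number of updates before time $t$. Condition on the event, of positive
probability, that the first $s\ge B$ samples are zero. On this event $k_0:=k(s)$ is deterministic,
and it tends to infinity with $s$. The constants below do not depend on $s$. Put
\[
 Z_t=|\bp_t|/\Pi_{k(t)},\qquad \tau=\inf\{t\ge s:Z_t>2n\}.
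\]
Then $Z_s\le n$, and
\[
 Z_{t+1}-Z_t=\xi_t\,|\bx^{(t)}|\,a_{k(t)+1}/\Pi_{k(t)+1}\ge0 .
\]
For $s\le t<\tau$, the sample is nonzero with conditional probability at most $2n\Pi_{k(t)}$. So
the conditional mean of $Z_{t+1}-Z_t$ is at most $Ca_{k(t)+1}$. It vanishes unless one of the
preceding $B$ samples is nonzero.

Charge each such conditional mean to a preceding nonzero sample, drawn at a time $u\ge s$, say. By
Lemma~\ref{lem:upd}, $k(u)$ keeps each of its values for a bounded mean time. Therefore
\begin{align*}
 E(Z_\tau-Z_s)&\le C\,E\sum_{s\le u<\tau}\Pi_{k(u)}\sum_{j=1}^{B+1}a_{k(u)+j}\\
 &\le C\sum_{k\ge k_0}\Pi_k\sum_{j=1}^{B+1}a_{k+j}\le C\,\Pi_{k_0},
\end{align*}
where $Z_\infty=\lim Z_t$. The last step uses $\Pi_ka_{k+j}\le C(\Pi_{k+j-1}-\Pi_{k+j})$, which
follows from $\sup a_k<1$. Hence $\Pr(\tau<\infty)\le C\Pi_{k_0}$.

For $s\le t<\tau$, the inequality of arithmetic and geometric means gives
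$P_{\bp_t}(\one)\le(2\Pi_{k(t)})^n$. The conditional probability that $\one$ ever appears is thus at
most
\[
 C\,\Pi_{k_0}+C\sum_{k\ge k_0}\Pi_k^n ,
\]
which is less than $1$ for large $s$.
\end{proof}

\subsection{The batch method}

Two of the results carry over to the classical algorithm, with time counted in generations.

\begin{cor}
Theorem \ref{thm:vary} holds for the batch method with smoothing factors $a_k$. If $N_e\le N-2$,
then Theorem \ref{thm:time}(ii) holds for the batch method with $\alpha=a$.
\end{cor}

\begin{proof}
In the proof of Theorem~\ref{thm:vary}, every generation is now an update, and only the estimate of
$Z$ needs a new argument. A nonzero sample can be selected only if its generation contains at least
two nonzero samples. After $k$ generations and before $\tau$, this has probability at most
$(2nN\Pi_k)^2$. So $Z$ grows in mean by at most $C\Pi_ka_{k+1}$, and again
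$E(Z_\tau-Z_s)\le C\Pi_{k_0}$.

In the proof of Theorem~\ref{thm:time}(ii), a block is one generation and there is no state. Let
$W_\nu(v)$ be the probability that a sample of value $v$ is selected when the other $N-1$ values are
independent with law $\nu$. This function is $(N-1)$-Lipschitz in $\nu$. It lies between
$h(\nu(-\infty,v))$ and $h(\nu(-\infty,v])$, so Lemma~\ref{lem:two} holds with the laws of the
window variant on a sufficiently fine grid. The mean increment of $\bp$ is
\[
 a\,\frac N{N_e}\,E_\bp\bigl[W_{\nu_\bp}(f)(\bx-\bp)\bigr].
\]
Thus the mean increment of $\ell_i$ is $a(N/N_e)d_i+O(a^2)$, and the four steps of that proof apply
as written.
\end{proof}

\end{document}
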